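\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\define}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tl}{\underline{T}}
\newcommand{\Tu}{\overline{T}}
\newcommand{\tmax}{\vartheta_{\max}}
\newcommand{\tmin}{\vartheta_{\min}}
\newcommand{\sumin}{\sum_{a\in\delta^-(v)}}
\newcommand{\sumout}{\sum_{a\in\delta^+(v)}}
\newcommand{\CC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Convex Relaxation of Meshed District Heating Networks\\
with Spare Capacity: Guarantees and Their Limits}
\author{Claude}
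\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \noindent
  Operating a meshed district heating network is a nonconvex problem, because flow directions are unknown and heat is the product of a mass flow and a mixed temperature. This paper studies how well it can be approximated when heat costs are minimized under a limit on the range of the differential pressures.

  We give a convex relaxation of linear size whose solutions can be carried out on any topology by pressure control of the suppliers. Suppose that the maximal pipe losses at each node are at most a fraction $\kappa\le 1$ of its demand, and let $0<\eps\le\frac12$. Then the control has a stationary state. Every such state exceeds the optimal cost and the supplier capacities by a factor of at most $(1+\eps)(1+\kappa)$, and the pressure limit by a factor of at most $\varrho^2\eps^{-1}\ln(2\Gamma)$. Here $\Gamma$ is the ratio of the total to the smallest positive demand, and $\varrho$ is at most $4\Gamma^\kappa$ times the ratio of the largest to the smallest temperature spread of the suppliers. The result extends to any number of time steps and storages if the storage parameters are enlarged like the capacities. Pump costs and flow bounds on inner pipes are not part of the guarantee.

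  For lossless pipes and equal temperature bounds, $\varrho=1$. In this case, and for sufficiently small $\eps$, the pressure factor is best possible up to a constant, unless $\mathrm{P}=\mathrm{NP}$. Without spare capacity, the smallest pressure range on $n$ nodes is NP-hard to approximate within $n^{1-\delta}$ for every $\delta>0$. The same holds for the optimal value of the model of Pfetsch, Rehlich, Steinke, and Ulbrich, which includes pump costs.
\end{abstract}

\section{Introduction}

District heating networks (DHNs) are changing from trees fed by one plant into meshed grids with many suppliers and storages. Their stationary operation is hard to optimize. The operator cannot route the water, since the pressures determine all flows. Streams of different temperatures mix at the nodes, and the mass flow drawn by a consumer depends on the temperature that reaches it.

Pfetsch, Rehlich, Steinke, and Ulbrich~\cite{PRSU} formulate this task as a mixed-integer nonlinear program (MINLP) and solve it by spatial branch-and-bound. They observe that cycles and additional suppliers make the problem much harder. On a real network with nine suppliers, a gap of about $400\,\%$ remains after five hours. They name larger networks and more general storages as open challenges. Other approaches use local nonlinear optimization~\cite{KMS}, convex relaxation~\cite{Jiang}, or polynomial optimization~\cite{Hohmann}. We are not aware of a polynomial-time method with a worst-case guarantee for the thermal model on general networks. Even the stationary state for given controls is usually treated only locally~\cite{Bott}. More is known for potential-based flows without temperatures, including monotonicity~\cite{VMC}, mixed-integer convex relaxations~\cite{MVC}, valid cuts~\cite{Boerner}, and NP-hardness in the presence of switches~\cite{Gross}.

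This paper asks what can be guaranteed in polynomial time when the numbers of cycles, suppliers, and time steps are all unrestricted. We keep variable temperatures, mixing, unknown flow directions, and the exponential heat loss law. In place of the pump costs and pipe flow bounds of~\cite{PRSU}, we limit the range of the differential pressures and the flows of the suppliers. With $\eps$, $\kappa$, $\Gamma$, and $\varrho$ as in the abstract, the results are:
\begin{enumerate}[(i),itemsep=0.3ex]
\item A convex relaxation without binary variables yields a planned output for each supplier. Let all suppliers follow one common pressure setpoint, up to $(1+\eps)(1+\kappa)$ times their planned output. If the local losses are bounded by $\kappa\le1$, then a stationary state exists, and every such state exceeds the pressure limit by a factor of at most $\varrho^2\eps^{-1}\ln(2\Gamma)$ (Theorem~\ref{thm:main}).
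\item With storages, one convex program gives a dual bound and decouples the time steps. The resulting schedule costs at most $(1+\eps)(1+\kappa)$ times this bound. It needs supplier and storage parameters enlarged by this factor and the pressure range from~(i) (Corollary~\ref{cor:storage}).
\item For lossless pipes, equal temperature bounds, and sufficiently small $\eps$, it is NP-hard to improve the pressure factor by more than a constant. For $\eps=0$, even the factor $n^{1-\delta}$ is NP-hard to achieve (Theorem~\ref{thm:hard}).
\item The MINLP of~\cite{PRSU} is NP-hard to approximate within $n^{1-\delta}$, even if a feasible solution is given (Corollary~\ref{cor:minlp}).
\end{enumerate}
In the lossless case with equal temperature bounds, spare capacity thus reduces the attainable pressure factor from almost linear in $n$ to logarithmic in $\Gamma$. These are worst-case statements. The factor in~(i) is too large to serve as a design margin, and the constants in~(iii) are very small.

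Several ideas come from other areas. Comparing an equilibrium to an optimum with fewer resources follows Roughgarden and Tardos~\cite{RT}, and the arcwise estimate in Lemma~\ref{lem:pressure} is the one used for the price of anarchy~\cite{CSS}. Our main valid inequality is a reformulation-linearization product~\cite{SA}. A network-wide energy inequality of this type is known for water networks~\cite{Tasseff}, whereas we need one per node. Testing a balance equation with a nonlinear function of its solution is standard for elliptic equations~\cite{GT}.

Section~\ref{sec:model} states the model. Section~\ref{sec:properties} introduces the relaxation and analyzes the pressure control. Storages are added in Section~\ref{sec:storage}. Section~\ref{sec:hard} contains the lower bounds, and Section~\ref{sec:conclusion} lists open questions.

\section{Modeling of Heating Networks with a Pressure Limit}
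\label{sec:model}

As in~\cite{PRSU}, the supply and the return part have the same topology and pipe parameters, and we take corresponding nodes to have the same height. Corresponding pipes then carry the same flow in opposite directions~\cite[Section~3.2]{PRSU}; this also follows from the uniqueness of potential-based flows~\cite{Gross}. Hence one connected graph with node set $V$ suffices. The arc set $A$ contains \emph{both} orientations of each pipe, and $\delta^+(v)$ and $\delta^-(v)$ are the arcs leaving and entering $v$. Every node has a supplier and a consumer, either of which may have size zero. We choose units in which the heat capacity of water is $1$, and we write $s_+\define\max\{s,0\}$.

\subsection{Hydraulic Constraints}

Let $\pi_v$ be the difference between the supply and the return pressure at $v$. Each pipe has a resistance $r_a>0$, which is $2\zeta_a$ in the notation of~\cite{PRSU}. Let $x_v\ge0$ and $d_v\ge0$ be the mass flows of the supplier and the consumer at $v$. The flows $m_a$ in the supply part satisfy
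\begin{align}
  m_a&=\sqrt{(\pi_u-\pi_v)_+/r_a} &&\forall\,a=(u,v)\in A,\label{eq:pipe}\\
  M_v&\define x_v+\sumin m_a=d_v+\sumout m_a &&\forall\,v\in V.\label{eq:mass}
\end{align}
Thus water moves towards smaller $\pi$, and the flow is acyclic. A node is \emph{active} if $M_v>0$. The \emph{range} of $\pi$ is $\max_v\pi_v-\min_v\pi_v$. Consumers need a minimal differential pressure, pumps provide a maximal one, and $\pi$ can be shifted by a constant. Both requirements therefore amount to a limit $H>0$ on the range.

\subsection{Thermal Constraints}

Let $\tau$ be the ambient temperature and $\Tl>\tau$ the outlet temperature of the consumers. The supplier at $v$ feeds in at a temperature $\Theta_v\le\Tu_v$, where $\Tu_v>\Tl$. Let $\Tu\define\max_v\Tu_v$; suppliers of size zero get $\Tu_v=\Tu$. The supply and return temperatures at $v$ are $T_v$ and $R_v$. If $a=(u,v)$ has heat loss coefficient $k_a\ge0$ and $m_a>0$, then the water leaves the supply pipe at $v$ and the return pipe at $u$ with the temperatures
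\begin{equation}\label{eq:cool}
  T_a=\tau+(T_u-\tau)\,e^{-k_a/m_a},\qquad R_a=\tau+(R_v-\tau)\,e^{-k_a/m_a}.
\end{equation}
Terms with a factor $m_a=0$ are zero. Perfect mixing means
\begin{equation}\label{eq:mix}
  M_vT_v=x_v\Theta_v+\sumin m_aT_a,\qquad M_vR_v=d_v\Tl+\sumout m_aR_a .
\end{equation}
The heat output $h_v$ and the given heat demand $q_v\ge0$ satisfy
\begin{equation}\label{eq:heat}
  h_v=x_v(\Theta_v-R_v)\ge0,\qquad q_v=d_v(T_v-\Tl).
\end{equation}
A \emph{state} for the demands $q$ is a solution of \eqref{eq:pipe}--\eqref{eq:heat} with
\begin{equation}\label{eq:box}
  x_v,d_v\ge 0,\qquad \Theta_v\le\Tu_v,\qquad \tau\le T_v\le\Tu,\qquad \tau\le R_v\le\Tl .
\end{equation}
By acyclicity, the last two bounds hold automatically at active nodes. The temperatures of the other nodes are irrelevant. We use the \emph{spreads}
\[
  \vartheta_v\define T_v-\Tl,\qquad \bar\vartheta_v\define\Tu_v-\Tl,\qquad
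  \tmin\define\min_v\bar\vartheta_v,\qquad \tmax\define\max_v\bar\vartheta_v .
\]

\subsection{Parameters of the Guarantee}

Let $Q\define\sum_v q_v>0$, let $q_{\min}$ be the smallest positive demand, and let $\Gamma\define Q/q_{\min}$. A pair of pipes loses at most $k_a(\Tu+\Tl-2\tau)$ units of heat, whatever its flow. We require these losses to be moderate compared to the adjacent demand.

\begin{assumption}\label{ass:loss}
  There is $\kappa\in[0,1]$ such that
  \[
    (\Tu+\Tl-2\tau)\sumin k_a\le\kappa\,q_v
  \]
  for every node $v$, except possibly for leaves with $q_v=0$.
\end{assumption}

The exception covers plants with their own connection pipe. Other nodes without demand are allowed only if their pipes are lossless. For $\eps\in(0,\frac12]$ we define
\begin{equation}\label{eq:factors}
  \beta\define(1+\eps)(1+\kappa),\qquad
  \varrho\define(1+\kappa)\,\frac{\tmax}{\tmin}\Big(\big(1+\tfrac1\kappa\big)\Gamma\Big)^{\kappa},\qquad
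  \alpha\define\frac{\varrho^2}{\eps}\ln(2\Gamma),
\end{equation}
where the power is $1$ for $\kappa=0$. Note that $\varrho\le4\Gamma^\kappa\tmax/\tmin$. For example, $\kappa=0.05$, $\Gamma=100$, and equal temperature bounds give $\varrho\approx1.54$.

\section{Properties of Stationary States}
\label{sec:properties}

\subsection{A Convex Relaxation}

The relaxation uses a heat flow $f_a$ and a variable $g_a$ for the product of this flow with the pressure at the tail of $a$. Let $\CC(H)$ be the set of all $(z,q)\in\mathbb{R}_{\ge0}^V\times\mathbb{R}_{\ge0}^V$ for which there are $f,g\in\mathbb{R}^A_{\ge0}$ with
\begin{subequations}\label{eq:relax}
\begin{align}
  \sumout f_a-\sumin f_a&=z_v-q_v&&\forall\,v\in V,\label{eq:R1}\\
  \sumout g_a-\sumin g_a+\sumin\frac{r_af_a^3}{\tmax^2}&\le Hz_v&&\forall\,v\in V,\label{eq:R2}\\
  g_a&\le Hf_a&&\forall\,a\in A.\label{eq:R3}
\end{align}
\end{subequations}
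These constraints are convex and involve neither temperatures nor flow directions. Summing~\eqref{eq:R1} gives $\sum_vz_v=Q$.

\begin{lemma}\label{lem:valid}
  For every state for $q$ with range at most $H$, there is $z$ with $(z,q)\in\CC(H)$ and $z_v\le\min\{h_v,\bar\vartheta_vx_v\}$ for all $v$.
\end{lemma}

\begin{proof}
  Start with $f_a\define m_a(\vartheta_u)_+$ for $a=(u,v)$ and $z_v\define x_v(\Theta_v-\Tl)_+$. The bounds on $z$ hold because $R_v\le\Tl$ and $h_v\ge0$. Since $T_a\le T_u$, Equations~\eqref{eq:mass}, \eqref{eq:mix}, and~\eqref{eq:heat} yield
  \[
    q_v+\sumout f_a\le M_v(\vartheta_v)_+\le z_v+\sumin f_a .
  \]
  Go through the nodes in order of increasing $\pi_v$, and decrease $z_v$ and the entering values $f_a$ until~\eqref{eq:R1} holds at $v$. This preserves the inequality between the outer terms at all later nodes.

  Shift $\pi$ into $[0,H]^V$ and let $g_a\define f_a\pi_u$, so that~\eqref{eq:R3} holds. If $f_a>0$, then $r_af_a^2/\tmax^2\le r_am_a^2=\pi_u-\pi_v$. Hence $g_a-r_af_a^3/\tmax^2\ge f_a\pi_v$ for all arcs. The left-hand side of~\eqref{eq:R2} is therefore at most $\pi_v(z_v-q_v)\le Hz_v$.
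\end{proof}

\subsection{Temperatures under Pressure Control}

For the rest of this section, fix $(z,q)\in\CC(H)$ such that Assumption~\ref{ass:loss} holds, and fix a setpoint $\sigma\in\mathbb{R}$. We call a state for $q$ \emph{controlled} if, for all $v\in V$,
\begin{enumerate}[(C1),itemsep=0ex]
\item $\Theta_v=\Tu_v$, and $d_v=0$ if $q_v=0$;
\item $\pi_v\le\sigma$, and $h_v\ge\beta z_v$ if $\pi_v<\sigma$;
\item $h_v\le\beta z_v$.
\end{enumerate}
In words, each supplier runs at its highest temperature and holds the differential pressure $\sigma$, unless it has reached its heat limit $\beta z_v$. We do not claim that the controlled state is unique, so our estimates have to hold for all of them.

We charge the losses of a pair of pipes to its downstream node:
\[
  \ell^S_v\define\sum_{a=(u,v)\in\delta^-(v)}m_a(T_u-T_a),\qquad
  \ell_v\define\ell_v^S+\sumin m_a(R_v-R_a).
\]
Under~(C1), no supply water flows into a leaf without demand. Since $m(1-e^{-k/m})\le k$, Assumption~\ref{ass:loss} gives
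\begin{equation}\label{eq:loss}
  0\le\ell_v^S\le\ell_v\le\kappa q_v\qquad\forall\,v\in V.
\end{equation}

Water that leaves an almost stagnant pipe is nearly at ambient temperature. Nevertheless, the node temperatures can be bounded without knowing the flow pattern. The tool is the following inequality.

\begin{lemma}\label{lem:jensen}
  Suppose that \eqref{eq:pipe}--\eqref{eq:mix}, \eqref{eq:box}, and {\rm(C1)} hold. Let $\Phi$ be convex on an open interval that contains all $\bar\vartheta_v$ and the spreads of all active nodes, and let $\Phi'$ denote a subgradient. Then
  \[
    \sum_{v\text{ active}}\big(d_v\Phi(\vartheta_v)+\ell_v^S\,\Phi'(\vartheta_v)\big)\le\sum_{v\in V}x_v\Phi(\bar\vartheta_v).
  \]
\end{lemma}

\begin{proof}
  At an active node, \eqref{eq:mix} reads $M_v\vartheta_v+\ell^S_v=x_v\bar\vartheta_v+\sum_{a=(u,v)}m_a\vartheta_u$. The subgradient inequality and Jensen's inequality give
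  \[
    M_v\Phi(\vartheta_v)+\ell_v^S\Phi'(\vartheta_v)\le M_v\Phi\Big(\vartheta_v+\frac{\ell_v^S}{M_v}\Big)
    \le x_v\Phi(\bar\vartheta_v)+\sum_{a=(u,v)}m_a\Phi(\vartheta_u).
  \]
  Sum over the active nodes. By~\eqref{eq:mass}, the arc terms cancel.
\end{proof}

\begin{lemma}\label{lem:temp}
  In a state with {\rm(C1)}, every active node satisfies $\vartheta_v\ge(1+\kappa)\tmax/\varrho$.
\end{lemma}

\begin{proof}
  If $\ell_v^S=0$, in particular if $q_v=0$, then $\vartheta_v$ is a convex combination of $\bar\vartheta_v$ and the spreads of active nodes with higher pressure. For $\kappa=0$, induction along decreasing pressure thus gives $\vartheta_v\ge\tmin$, as claimed.

  Let $\kappa>0$. Nodes with $q_v>0$ have $\vartheta_v>0$ by~\eqref{eq:heat}, and by the same induction so do all active nodes. Lemma~\ref{lem:jensen} with $\Phi(\vartheta)=-\vartheta$ shows that $\sum_vx_v\bar\vartheta_v\le(1+\kappa)Q$. Now take $\Phi(\vartheta)=\vartheta^{1-p}$ with $p\define1/\kappa\ge1$. By~\eqref{eq:heat} and~\eqref{eq:loss},
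  \[
    d_v\Phi(\vartheta_v)+\ell_v^S\Phi'(\vartheta_v)=\big(q_v-(p-1)\ell_v^S\big)\vartheta_v^{-p}\ge\kappa\,q_v\vartheta_v^{-p}.
  \]
  Hence $\kappa\sum_{v\text{ active}}q_v\vartheta_v^{-p}\le\tmin^{-p}\sum_vx_v\bar\vartheta_v\le(1+\kappa)Q\,\tmin^{-p}$. For $q_v>0$, this yields
  \[
    \vartheta_v\ge\tmin\big((1+\tfrac1\kappa)\Gamma\big)^{-\kappa}=(1+\kappa)\tmax/\varrho .
  \]
  The induction extends this bound to the other active nodes.
\end{proof}

\subsection{Pressures under Pressure Control}

The next lemma is the central estimate. It shows that the share of the demand at low pressure decays exponentially.

\begin{lemma}\label{lem:pressure}
  Let $\lambda\define\eps/(\varrho^2H)$. Every state with {\rm(C1)} and {\rm(C2)} satisfies
  \begin{equation}\label{eq:moment}
    \sum_{v\in V}q_v\,e^{\lambda(\sigma-\pi_v)}\le2Q .
  \end{equation}
  Moreover, $\pi_v\ge\sigma-\alpha H$ for all $v\in V$.
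\end{lemma}

\begin{proof}
  Let $\psi_v\define e^{\lambda(\sigma-\pi_v)}\ge1$ and $\theta\define\tmax/\varrho$. For $a=(u,v)$, let $\Delta_a\define(\psi_v-\psi_u)_+$. By~\eqref{eq:pipe}, $\Delta_a>0$ if and only if $m_a>0$, and
  \begin{equation}\label{eq:Delta}
    \Delta_a=\psi_v\big(1-e^{-\lambda r_am_a^2}\big)\le\lambda\,r_am_a^2\,\psi_v .
  \end{equation}
  With $f$ and $g$ from~\eqref{eq:relax}, define
  \[
    W\define\sum_vq_v\psi_v,\qquad Z\define\sum_vz_v\psi_v,\qquad
    B\define\sum_af_a\Delta_a,\qquad D\define\sum_a\theta m_a\Delta_a .
  \]
  We bound $D$ from above using the state and from below using the relaxation.

  \emph{Step 1: The heat balance of the state.} For $a=(u,v)$, let $E_a\define m_a(T_u-R_a)$ be the net heat that enters the pair of pipes at $u$. Since $R_a\le\Tl$, Lemma~\ref{lem:temp} gives $E_a\ge(1+\kappa)\theta m_a$. By \eqref{eq:mass}, \eqref{eq:mix}, and~\eqref{eq:heat},
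  \[
    q_v+\sumout E_a=M_v(T_v-R_v)=h_v+\sumin m_a(T_a-R_v)=h_v+\sumin E_a-\ell_v .
  \]
  Multiplying by $\psi_v-1$ and summing yields
  \[
    (1+\kappa)D\le\sum_aE_a\Delta_a=\sum_v(q_v+\ell_v-h_v)(\psi_v-1).
  \]
  If $\psi_v>1$, then $q_v+\ell_v-h_v\le(1+\kappa)\big(q_v-(1+\eps)z_v\big)$ by~\eqref{eq:loss} and~(C2). Using $\sum_vz_v=Q$, we obtain
  \begin{equation}\label{eq:upper}
    D\le W-(1+\eps)Z+\eps Q .
  \end{equation}

  \emph{Step 2: The balances of the relaxation.} Multiply \eqref{eq:R1} and~\eqref{eq:R2} by $\psi_v$ and sum over $v$. Together with $0\le g_a\le Hf_a$, this gives
  \begin{align}
    W-Z&=\sum_{a=(u,v)}f_a(\psi_v-\psi_u)\le B,\label{eq:WZ}\\
    \sum_{a=(u,v)}\frac{r_af_a^3}{\tmax^2}\,\psi_v&\le HZ+\sum_{a=(u,v)}g_a(\psi_v-\psi_u)\le H(Z+B).\label{eq:energy}
  \end{align}

  \emph{Step 3: Comparison on each arc.} For $\eps\le\frac12$ we have
  \[
    \max_{m\ge0}\big((1+\eps)f_a-\theta m\big)m^2=\frac{4(1+\eps)^3}{27}\,\frac{f_a^3}{\theta^2}\le\frac{f_a^3}{2\theta^2}.
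  \]
  With~\eqref{eq:Delta} and $\lambda/\theta^2=\eps/(H\tmax^2)$, it follows that
  \[
    \big((1+\eps)f_a-\theta m_a\big)\Delta_a\le\frac{\eps}{2H}\,\frac{r_af_a^3}{\tmax^2}\,\psi_v ;
  \]
  this is trivial if the first factor is negative. Summing and using~\eqref{eq:energy} gives $(1+\eps)B-D\le\frac\eps2(Z+B)$. By~\eqref{eq:WZ},
  \begin{equation}\label{eq:lower}
    D\ge\big(1+\tfrac\eps2\big)B-\tfrac\eps2Z\ge\big(1+\tfrac\eps2\big)W-(1+\eps)Z .
  \end{equation}

  Inequalities~\eqref{eq:upper} and~\eqref{eq:lower} imply $W\le2Q$, which is~\eqref{eq:moment}. For $q_v>0$, we get $\psi_v\le2\Gamma$, that is, $\pi_v\ge\sigma-\alpha H$.

  It remains to show that $\min\pi$ is attained at such a node. This is clear if $\pi$ is constant. Otherwise, by connectivity, some node of minimal pressure has a neighbor with higher pressure. Water enters this node and leaves it through no pipe. Hence $d_v>0$, and $q_v>0$ by~(C1).
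\end{proof}

\subsection{Existence of Controlled States}

The preceding estimates do not use~(C3). This allows us to apply them to a truncated system.

\begin{lemma}\label{lem:exist}
  A controlled state exists.
\end{lemma}

\begin{proof}
  Choose $P>\alpha H$ and $0<\vartheta_0<\tmin/(1+\Gamma)$. Consider the box of all $(\pi,T,R)$ in $[\sigma-P,\sigma]^V\times[\tau,\Tu]^V\times[\tau,\Tl]^V$. For such a point, define $m_a$, $T_a$, and $R_a$ by~\eqref{eq:pipe} and~\eqref{eq:cool}, and let
  \[
    d_v\define\frac{q_v}{\max\{\vartheta_v,\vartheta_0\}},\qquad
    w_v\define d_v+\sumout m_a-\sumin m_a,
  \]
  as well as $x_v\define(w_v)_+$ and $h_v\define w_v(\Tu_v-R_v)$. Map $\pi_v$ to the projection of $\pi_v+\beta z_v-h_v$ onto $[\sigma-P,\sigma]$, and map
  \[
    T_v\mapsto\frac{T_v+x_v\Tu_v+\sumin m_aT_a}{1+x_v+\sumin m_a},\qquad
    R_v\mapsto\frac{R_v+d_v\Tl+\sumout m_aR_a}{1+d_v+\sumout m_a}.
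  \]
  This map sends the box to itself. It is continuous, because $m_aT_a$ and $m_aR_a$ tend to $0$ with $m_a$. By Brouwer's theorem it has a fixed point.

  At the fixed point, $h_v\ge\beta z_v$ if $\pi_v<\sigma$, and $h_v\le\beta z_v$ if $\pi_v>\sigma-P$. In particular, $w_v\ge0$ if $\pi_v<\sigma$. If $\pi_v=\sigma$, then no pipe flow enters $v$, so again $w_v\ge0$. Thus $x=w$. With $\Theta_v\define\Tu_v$, Conditions \eqref{eq:pipe}--\eqref{eq:mix}, \eqref{eq:box}, (C1), and~(C2) hold.

  Lemma~\ref{lem:jensen} with $\Phi(\vartheta)=(\tmin-\vartheta)_+$ gives $\sum_vd_v(\tmin-\vartheta_v)_+\le\sum_v\ell_v^S\le Q$. A node with $q_v>0$ and $\vartheta_v\le\vartheta_0$ would contribute at least $q_v(\tmin-\vartheta_0)/\vartheta_0>q_v\Gamma\ge Q$. Hence there is no such node, and~\eqref{eq:heat} holds. Lemma~\ref{lem:pressure} now shows that $\pi_v>\sigma-P$ for all $v$, which implies~(C3).
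\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:main}
  Consider any connected network with demands $q$ satisfying Assumption~\ref{ass:loss}. Let $\eps\in(0,\frac12]$, and let $\alpha$ and $\beta$ be given by~\eqref{eq:factors}.
  \begin{enumerate}[\rm(a),itemsep=0ex]
  \item For every state with range at most $H$, there is $(z,q)\in\CC(H)$ with $z_v\le\min\{h_v,\bar\vartheta_vx_v\}$ for all $v$.
  \item For every $(z,q)\in\CC(H)$, a controlled state exists. Every controlled state has range at most $\alpha H$ and satisfies $\bar\vartheta_vx_v\le h_v\le\beta z_v$ for all $v$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Part~(a) is Lemma~\ref{lem:valid}. Part~(b) follows from Lemmas~\ref{lem:pressure} and~\ref{lem:exist}, from~(C3), and from $h_v=x_v(\Tu_v-R_v)\ge x_v\bar\vartheta_v$.
\end{proof}

\begin{remark}
  The computations in~\cite{PRSU} replace $e^{-k_a/m_a}$ by $1-k_a/m_a$. Part~(a) and the bounds in~(b) remain valid for this law, since they only use that pipes cool the water and that~\eqref{eq:loss} holds. The existence proof needs the exponential law, because the approximation forbids flows below $k_a$.
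\end{remark}

\section{Time Dependent Operation with Storages}
\label{sec:storage}

We now consider finitely many time steps $t$ with demands $q_t\ne0$ and heat prices $c_{v,t}\ge0$. As in~\cite{PRSU}, each step is stationary, and only the energy of a storage is tracked. Node $v$ generates the heat $y_{v,t}$ and has a storage with level $s_{v,t}$ and given initial level $s_{v,0}$. The storage can be charged by the local generator. It can also take an amount $u_{v,t}$ from the network with efficiency $\eta_v$, in which case it acts as a consumer. Taking and feeding heat in the same step is allowed, and so is spilling heat. The constraints are
\begin{equation}\label{eq:storage}
  \begin{gathered}
    0\le y_{v,t}\le\bar h_v,\qquad 0\le u_{v,t}\le\bar u_v,\qquad 0\le s_{v,t}\le\bar s_v,\\
    s_{v,t}\le s_{v,t-1}+y_{v,t}+\eta_vu_{v,t}-h_{v,t}.
  \end{gathered}
\end{equation}
For $\bar u_v=0$, this is a storage parallel to a supplier as in~\cite[Section~6.1]{PRSU}, but the generator may be bounded. With flow bounds $\bar x_v$ for the suppliers, the problem is
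\begin{equation}\label{eq:P}\tag{P}
  \begin{aligned}
    \min\quad&\sum_{v,t}c_{v,t}\,y_{v,t}\\
    \text{s.t.}\quad&\text{\eqref{eq:storage} holds, and for every $t$, $h_t$ is the output of a state}\\
    &\text{for the demands $q_t+u_t$ with $x_t\le\bar x$ and range at most $H$.}
  \end{aligned}
\end{equation}
Its relaxation is the convex program
\begin{equation}\label{eq:C}\tag{C}
  \begin{aligned}
    \min\quad&\sum_{v,t}c_{v,t}\,y_{v,t}\\
    \text{s.t.}\quad&\text{\eqref{eq:storage} holds with $z$ in place of $h$,}\\
    &(z_t,q_t+u_t)\in\CC(H),\quad z_{v,t}\le\bar\vartheta_v\bar x_v\qquad\forall\,v,t.
  \end{aligned}
\end{equation}
The scheme is to solve~\eqref{eq:C} once and then to apply the pressure control in each step separately.

\begin{assumption}\label{ass:storage}
  Assumption~\ref{ass:loss} holds for all $q_t$ with the same $\kappa$. If $\bar u_v>0$, then $q_{v,t}>0$ for all $t$.
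\end{assumption}

In this section, $q_{\min}$ is the smallest positive $q_{v,t}$, and we evaluate~\eqref{eq:factors} with $\Gamma\define\max_t\sum_v(q_{v,t}+\bar u_v)/q_{\min}$.

\begin{corollary}\label{cor:storage}
  The value of~\eqref{eq:C} is at most that of~\eqref{eq:P}. Let Assumption~\ref{ass:storage} hold, let $\eps\in(0,\frac12]$, and let $(y,u,s,z)$ be optimal for~\eqref{eq:C}. Then a controlled state for $(z_t,q_t+u_t)$ exists in every step. Any choice of such states, together with $(\beta y,u,\beta s)$, is feasible for~\eqref{eq:P} after multiplying $\bar h_v$, $\bar x_v$, $\bar s_v$, $s_{v,0}$, and $\eta_v$ by $\beta$ and $H$ by $\alpha$. Its cost is at most $\beta$ times the value of the original problem~\eqref{eq:P}.
\end{corollary}

\begin{proof}
  Constraints~\eqref{eq:storage} remain valid if $h$ decreases, so Lemma~\ref{lem:valid} gives the first claim. The demands $q_t+u_t$ satisfy Assumption~\ref{ass:loss}, and their ratio of total to smallest positive entry is at most $\Gamma$. Theorem~\ref{thm:main}(b) thus provides the states, with range at most $\alpha H$, $h_t\le\beta z_t$, and $x_t\le\beta\bar x$. Finally,
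  \[
    \beta s_{v,t}\le\beta s_{v,t-1}+\beta y_{v,t}+\beta\eta_vu_{v,t}-\beta z_{v,t}
    \le\beta s_{v,t-1}+\beta y_{v,t}+(\beta\eta_v)u_{v,t}-h_{v,t}.\qedhere
  \]
\end{proof}

One can also divide the supplier and storage parameters by $\beta$ and $H$ by $\alpha$ beforehand. If~\eqref{eq:C} remains feasible, the schedule is then feasible for the real data, and its cost is compared to the optimum for the reduced data. For storages with $\bar u_v=0$, the efficiency plays no role.

\begin{remark}\label{rem:poly}
  The controls can be computed in polynomial time if $\ln(2\Gamma)$ is replaced by $\ln(4\Gamma)$. Indeed, suppose that~\eqref{eq:R2} is violated by at most $\nu\define Hq_{\min}/(2|V|)$ at each node. Since $\psi$ is largest at a node with positive demand, the right-hand side of~\eqref{eq:energy} grows by at most $\nu\sum_v\psi_v\le HW/2$. The bound~\eqref{eq:lower} then loses $\eps W/4$, and we get $W\le4Q$.

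  Summing~\eqref{eq:R2} gives an explicit bound on $f$. Impose this bound, and replace $f_a^3$ by the maximum of its tangents on a grid that is fine enough for the tolerance $\nu$. The result is a linear relaxation of~\eqref{eq:C} whose inequalities have polynomial encoding length and can be separated in polynomial time. It can therefore be solved by the ellipsoid method~\cite{GLS}.
\end{remark}

\section{Optimality of the Pressure Guarantee}
\label{sec:hard}

In this section there is one time step and no storage, all pipes are lossless, and all $\Tu_v$ are equal. A state \emph{uses reserve $\eps$} if $h\le(1+\eps)\bar h$ and $x\le(1+\eps)\bar x$. Let $\textsc{Gap}(\eps,\alpha')$ be the problem of distinguishing between the following two cases:
\begin{itemize}[itemsep=0ex]
\item some state uses reserve $0$ and has range at most $H$;
\item every state that uses reserve $\eps$ has range greater than $\alpha'H$.
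\end{itemize}
Theorem~\ref{thm:main} and Remark~\ref{rem:poly} solve this problem in polynomial time for $\alpha'=\eps^{-1}\ln(4\Gamma)$ and $0<\eps\le\frac12$. We show that this order cannot be improved.

We reduce from set splitting. An instance is a family $\mathcal F$ of $K$ four-element sets with union $U$. A $2$-coloring of $U$ \emph{splits} a set if the set contains both colors. H\aa stad~\cite{Hastad} proved that, for every $\delta>0$, it is NP-hard to distinguish families in which all sets can be split from families in which at most $(\frac78+\delta)K$ sets can be split. We choose $\delta$ so that, in the second case, every coloring leaves at least $K/9$ sets unsplit.

The idea is that temperatures can imitate valves. A supplier that pumps unheated water blocks the passage of heat through a pipe without spending any heat. From such valves we build a cell that passes heat on without a pressure drop if all sets can be split, and that needs a fixed drop in the second case. In a chain of cells, these drops add up.

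\subsection{Construction}

Let $\omega\define10^{-3}$, $C\define10^{10}$, $\eps_0\define\omega/(4C)$, and let $\eps\in[0,\eps_0]$ be rational. We choose the temperature scale so that $\Tl=0$ and $\Tu=1+\omega$. All return temperatures at active nodes are then $0$, and $h_v=x_v\Theta_v$. Demands and bounds not mentioned below are zero.

A \emph{valve} between two nodes is a path of two pipes of resistance $\omega/2$ whose middle node has $\bar h=0$ and $\bar x=100$. A \emph{cell} has two ports $b$ and $b'$, two nodes $\top$ and $\bot$, a node for each element $i\in U$, and two nodes $e^-$ and $e^+$ for each set $e\in\mathcal F$. It contains:
\begin{itemize}[itemsep=0ex]
\item for each $e\in\mathcal F$, the \emph{port pipes} $be^-$ and $e^+b'$ of resistance $1$;
\item for each pair $(i,e)$ with $i\in e$, four valves, which join $i$ to $e^-$, $e^+$, $\bot$, and $\top$;
\item a pipe $\top\bot$ of resistance $(2+4\omega)/(CK)^2$.
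\end{itemize}
We set $\bar h_\top=\bar x_\top=q_\bot=(C+1)K$. A node $v$ of the form $i$ or $e^\pm$ with $n_v$ incident valves gets $q_v=\bar h_v=\bar x_v=200\,n_v/\omega$. There are $16K$ valves, and these numbers $n_v$ sum to $24K$. Summing over the nodes of the cell other than the ports, we thus have
\begin{equation}\label{eq:cellsum}
  \sum_vq_v=\sum_v\bar h_v\le\sum_v\bar x_v\le(1+\omega)CK .
\end{equation}

Let $\gamma\define1-2C\eps/\omega\in[\frac12,1]$. The network is a chain of $N$ cells, where cell $j\in\{0,\dots,N-1\}$ has the ports $b_j$ and $b_{j+1}$. In cell $j$, demands and bounds are multiplied by $\gamma^j$ and resistances by $\gamma^{-2j}$. This scales the flows and leaves the pressures unchanged. Port $b_0$ has $\bar h=\bar x=K$. Port $b_j$ has demand $(\gamma^{j-1}-\gamma^j)K$ for $0<j<N$, and $b_N$ has demand $\gamma^{N-1}K$.

\subsection{Analysis}

\begin{lemma}\label{lem:yes}
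  If some coloring splits all sets, then some state uses reserve $0$ and has range at most $3$.
\end{lemma}

\begin{proof}
  Call the colors high and low. We describe the state in an unscaled cell. Let
  \[
    \pi_b=\pi_{b'}=0,\qquad\pi_{e^\pm}=\pm1,\qquad\pi_\top=-\pi_\bot=1+2\omega,
  \]
  and let $\pi_i=1+\omega$ for high and $\pi_i=-1-\omega$ for low elements. The pipe $\top\bot$ then carries the flow $CK$, and each port pipe carries the flow $1$.

  For each set $e$, choose a low element $i\in e$ and a high element $i'\in e$. Send one unit of water at temperature $1$ along $b\to e^-\to i\to\bot$ and one along $\top\to i'\to e^+\to b'$, using the valves of the pairs $(i,e)$ and $(i',e)$. Each of these valves has the matching pressure drop $\omega$, and its supplier is off.

  In every other valve, the middle node gets the larger of the two end pressures. Its supplier pumps water of temperature $0$ to the other end, at a rate of at most $\sqrt{6/\omega}<100$. This needs no heat.

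  Node $\top$ receives no water and supplies $(C+1)K$ units at temperature $1$. The consumer at $\bot$ draws all arriving water, which carries the heat $(C+1)K$. A node $v$ of the form $i$ or $e^\pm$ receives an amount $w\le100\,n_v=\omega q_v/2$ of cold water. Its supplier feeds in $x_v=q_v-w$ at the temperature $q_v/(q_v-w)\le1+\omega$. Then $h_v=q_v$, $T_v=1$, and $d_v=q_v$, so all equations hold at $v$.

  Cell $j$ thus takes $\gamma^jK$ units of water at temperature $1$ from $b_j$ and delivers the same to $b_{j+1}$. This matches the data of the ports.
\end{proof}

\begin{lemma}\label{lem:no}
  Suppose that every coloring leaves at least $K/9$ sets unsplit. Then every state that uses reserve $\eps$ satisfies $\pi_{b_j}-\pi_{b_{j+1}}>\omega^2$ for all $j$.
\end{lemma}

\begin{proof}
  Fix a cell with ports $b$ and $b'$, and rescale all flows so that this cell is unscaled. Assume that $\pi_b-\pi_{b'}\le\omega^2$.

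  The heat flow $E_a\define m_aT_u$ on the arcs $a=(u,v)$ has the net outflow $h_v-q_v$ at each node, and $0\le E_a\le(1+\omega)m_a$. In particular, a port pipe with pressure drop at most $p$ carries at most $(1+\omega)\sqrt p$ units of heat. Restrict $E$ to the cell and decompose it into paths from nodes with net outflow to nodes with net inflow. The pressure decreases along each path. Let $F(u,v)$ be the total weight of the paths from $u$ to $v$.

  \emph{Step 1: Heat must cross both sides of the cell.} By~\eqref{eq:cellsum} and the choice of $\gamma$, the reserves $\eps\bar h_v$ of this cell and of all later cells sum to at most $\omega K$. The demands of $b'$ and the later ports sum to $K$. Up to these reserves, $b'$ therefore absorbs at least $K$ from the cell, $\top$ emits at most $(C+1)K$, and no other node except $b$ emits anything. Moreover, $\bot$ absorbs exactly $(C+1)K$. Counting the paths that end in $b'$, and those that end in $\{\bot,b'\}$, gives
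  \[
    F(\top,b')+F(b,b')\ge(1-\omega)K,\qquad F(b,\bot)+F(b,b')\ge(1-\omega)K .
  \]
  A path from $b$ to $b'$ starts with one of the $K$ pipes $be^-$, and this pipe has a drop of at most $\omega^2$. Thus $F(b,b')\le2\omega K$, and
  \begin{equation}\label{eq:cross}
    F(\top,b')\ge(1-3\omega)K,\qquad F(b,\bot)\ge(1-3\omega)K .
  \end{equation}

  \emph{Step 2: The available drops are close to $1$.} Let $p^+\define\pi_\top-\pi_{b'}$ and $p^-\define\pi_b-\pi_\bot$. Assign each path from $\top$ to $b'$ to its last pipe, which has a drop of at most $p^+$. Assign each path from $b$ to $\bot$ to its first pipe, which has a drop of at most $p^-$. Then~\eqref{eq:cross} gives $(1+\omega)\sqrt{p^\pm}\ge1-3\omega$, so $p^\pm\ge1-8\omega$.

  Consequently, the set of nodes of the cell with pressure at least $\pi_\top$ contains neither $\bot$ nor a port. No water enters this set through a pipe. By~\eqref{eq:cellsum}, the mass flow on $\top\bot$ is therefore at most $(1+\eps)(1+\omega)CK\le(1+\omega)^2CK$. It follows that
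  \[
    p^++p^-=(\pi_\top-\pi_\bot)+(\pi_b-\pi_{b'})\le(2+4\omega)(1+\omega)^4+\omega^2\le2+13\omega .
  \]
  Hence $p^\pm\le1+21\omega$, and each of the $2K$ port pipes is assigned a weight of at most $(1+\omega)\sqrt{1+21\omega}\le1+13\omega$.

  \emph{Step 3: Unsplit sets block their pipes.} Color $i$ high if $\pi_i>\pi_{b'}$, and low otherwise. A path assigned to $e^+b'$ reaches $e^+$ from an element of $e$, which must be high. A path assigned to $be^-$ continues to an element $i\in e$. If $i$ is high, then $\pi_{e^-}>\pi_i>\pi_b-\omega^2$, so $be^-$ carries at most $2\omega$. Thus each unsplit set has a port pipe with assigned weight at most $2\omega$. With~\eqref{eq:cross}, we obtain
  \[
    2(1-3\omega)\le\big(2-\tfrac19\big)(1+13\omega)+2\omega .
  \]
  The left-hand side is $1.994$ and the right-hand side is below $1.92$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:hard}
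  There are constants $c,\eps_0>0$ such that the following problems are NP-hard for lossless networks with equal temperature bounds:
  \begin{enumerate}[\rm(a),itemsep=0ex]
  \item $\textsc{Gap}\big(\eps,\,c\,\eps^{-1}\ln(2\Gamma)\big)$ for every fixed rational $\eps\in(0,\eps_0]$, even if $\Gamma$ is polynomially bounded in $|V|$;
  \item $\textsc{Gap}\big(0,|V|^{1-\delta}\big)$ for every fixed $\delta\in(0,1)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $H\define3$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the construction is a reduction to $\textsc{Gap}(\eps,\omega^2N/3)$. It has $\Theta(KN)$ nodes and is polynomial in $K$ and $N$. We may assume that $K$ is large.

  For~(a), let $N\define\lceil\eps^{-1}\ln K\rceil$. We have $Q\le3CK/(1-\gamma)$ and $q_{\min}\ge(1-\gamma)\gamma^N$. Since $\ln(1/\gamma)\le2(1-\gamma)=4C\eps/\omega$, we get for large $K$
  \[
    \ln(2\Gamma)\le\ln K+\ln\frac{6C}{(1-\gamma)^2}+\frac{4C}{\omega}\,\eps N\le\frac{5C}{\omega}\,\eps N .
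  \]
  Thus $\Gamma$ is polynomial in $K$, and the claim holds with $c\define\omega^3/(15C)$.

  For~(b), let $\eps\define0$ and $N\define K^j$ for an integer $j>1/\delta$. Then $|V|=O(K^{j+1})$, so $\omega^2N/3\ge|V|^{1-\delta}$ for large $K$.
\end{proof}

\subsection{Consequence for the Model with Pump Costs}

The MINLP in~\cite[Section~2.6]{PRSU} has no upper pressure limit. It minimizes the total heat plus the pump powers, which are nonnegative and proportional to $x_v\pi_v$. Every node has either a supplier or a consumer, possibly with zero demand. Consumers need a fixed positive differential pressure, and all pipes have flow bounds.

\begin{corollary}\label{cor:minlp}
  For every $\delta\in(0,1)$, it is NP-hard to approximate the optimal value of this MINLP on $n$ nodes within a factor $n^{1-\delta}$. This holds even if all pipes are lossless, all temperature bounds are equal, and feasible flows and temperatures of the suppliers are given.
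\end{corollary}

\begin{proof}
  Take the network for $\eps=0$. Give $b_0$ the demand $KN$, and raise both bounds of its supplier by $KN$. This affects neither Lemma~\ref{lem:yes} nor Lemma~\ref{lem:no}. Move each supplier with $\bar x_v>0$ to a new leaf, attached by a pipe with resistance $\bar x_v^{-2}$ and flow bound $\bar x_v$. All other pipes get the redundant flow bound $\sum_v\bar x_v=O(KN)$. All heights are equal, and all pump efficiencies are $1$.

  The total demand equals $\sum_v\bar h_v$. Hence $x=\bar h$ and $\Theta_v=1$, with sufficiently high differential pressures, is always feasible. Moreover, every feasible solution has $h=\bar h$ and induces a state on the original nodes that uses reserve $0$.

  If all sets can be split, Lemma~\ref{lem:yes} gives a solution with range at most $4$ and therefore with value $O(KN)$. In the other case, Lemma~\ref{lem:no} gives $\pi_{b_0}>\omega^2N$ in every feasible solution. The supplier at $b_0$ pumps at least $KN/(1+\omega)$ against this pressure, so the value is $\Omega(KN^2)$. The ratio is $\Omega(N)$, and we choose $N$ as in Theorem~\ref{thm:hard}(b).
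\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With spare supplier capacity and moderate local losses, a convex program and a common pressure setpoint give near-optimal heat costs on any topology and over any time horizon, at the price of a larger pressure range. For lossless pipes and equal temperature bounds, this price is of order $\eps^{-1}\ln(2\Gamma)$. For small $\eps$, no polynomial-time method achieves a smaller order unless $\mathrm{P}=\mathrm{NP}$.

Three questions remain open. We do not know whether the factor $\varrho^2$ caused by losses and unequal temperature bounds is necessary. Our guarantee covers neither pump costs nor flow bounds on inner pipes, and Corollary~\ref{cor:minlp} leaves open whether spare capacity helps with them. Finally, Constraints~\eqref{eq:relax} are valid for the nonconvex model with a pressure limit, but we have not tested how much they improve the dual bounds of spatial branch-and-bound.

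\begin{small}
\begin{thebibliography}{99}
\bibitem{Boerner} P.~B\"orner, M.~Klimm, A.~Lutz, M.~E. Pfetsch, M.~Skutella, and L.~Strubberg, ``Valid cuts for the design of potential-based flow networks,'' arXiv:2503.22327, 2025.
\bibitem{Bott} A.~Bott, M.~Beykirch, and F.~Steinke, ``Efficient training of learning-based thermal power flow for 4th generation district heating grids,'' arXiv:2403.11877, 2024.
\bibitem{CSS} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``Selfish routing in capacitated networks,'' \emph{Math. Oper. Res.}, vol.~29, 2004.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.
\bibitem{Gross} M.~Gro\ss, M.~E. Pfetsch, L.~Schewe, M.~Schmidt, and M.~Skutella, ``Algorithmic results for potential-based flows: Easy and hard cases,'' \emph{Networks}, vol.~73, 2019.
\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
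\bibitem{Hastad} J.~H\aa stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol.~48, 2001.
\bibitem{Hohmann} M.~Hohmann, J.~Warrington, and J.~Lygeros, ``A two-stage polynomial approach to stochastic optimization of district heating networks,'' arXiv:1807.06266, 2018.
\bibitem{Jiang} Y.~Jiang, C.~Wan, A.~Botterud, Y.~Song, and M.~Shahidehpour, ``Convex relaxation of combined heat and power dispatch,'' arXiv:2006.04028, 2020.
\bibitem{KMS} R.~Krug, V.~Mehrmann, and M.~Schmidt, ``Nonlinear optimization of district heating networks,'' arXiv:1910.06453, 2019.
\bibitem{MVC} S.~Misra, M.~Vuffray, and M.~Chertkov, ``Maximum throughput problem in dissipative flow networks with application to natural gas systems,'' arXiv:1504.02370, 2015.
\bibitem{PRSU} M.~E. Pfetsch, L.~Rehlich, F.~Steinke, and S.~Ulbrich, ``Global optimization of flexible district heating networks,'' arXiv:2608.18046, 2026.
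\bibitem{RT} T.~Roughgarden and \'E.~Tardos, ``How bad is selfish routing?'' \emph{J. ACM}, vol.~49, 2002.
\bibitem{SA} H.~D. Sherali and W.~P. Adams, \emph{A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems}. Kluwer, 1999.
\bibitem{Tasseff} B.~Tasseff, R.~Bent, M.~A. Epelman, D.~Pasqualini, and P.~Van Hentenryck, ``Exact mixed-integer convex programming formulation for optimal water network design,'' arXiv:2010.03422, 2020.
\bibitem{VMC} M.~Vuffray, S.~Misra, and M.~Chertkov, ``Monotonicity of dissipative flow networks renders robust maximum profit problem tractable: General analysis and application to natural gas flows,'' arXiv:1504.00910, 2015.
\end{thebibliography}
\end{small}

\end{document}
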